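# Exact minimax risk for the stationary density and level sets of reflected Brownian motion with drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian motion with gradient drift, reflected at the boundary of a smooth compact set $S\subset\mathbb R^d$, is observed with step $\Delta$ up to time $T$. We find the exact asymptotic minimax risk, constant included, for estimating its stationary density uniformly on all of $S$. In dimension $d\ge3$ the result covers every sampling frequency, from a fixed step to a continuous record. In the plane it covers all steps that are not too small. The constant is the larger of an interior term and a boundary term, and both depend on the limit of $\Delta/h^2$, where $h$ is the optimal bandwidth. When this limit is finite and positive, the constant is governed by the Brownian bridges between consecutive observations. The same estimator attains the exact minimax Hausdorff risk for the level sets, which model the core area of an animal.

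## 1. Introduction

We study two questions about a reflected Brownian motion with drift (RBMD) in a compact set $S$. The first is how accurately its stationary density $g$ can be estimated in the uniform norm from one trajectory. The second is the same question for the level sets of $g$ in the Hausdorff distance. In animal tracking, $S$ is the home range and the level sets are the core areas. The time between recorded positions varies greatly between devices, so the answers should be given as functions of the sampling step.

This setting is due to Cholaquidis, Fraiman, Mordecki and Papalardo (2016). Their Theorem 1 bounds the uniform error of a kernel estimator for a geometrically ergodic chain with Lipschitz stationary density. They apply it to $n$ observations of the RBMD at a fixed step. The resulting rate is at best $n^{-1/(d+2)}$, and no lower bound is given. The bias estimate also needs $g$ to be Lipschitz across $\partial S$. The density of an RBMD is positive on $\partial S$, where the mean of a symmetric kernel estimator tends to $g/2$.

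More is known for diffusions without reflection. For a continuous record and $d\ge3$, Dalalyan and Reiß (2007) obtained the pointwise rate $T^{-\beta/(2\beta+d-2)}$ for $\beta$-smooth densities. Strauch (2018) obtained adaptive uniform rates, and Amorino and Gloter (2021) found the anisotropic pointwise minimax rates. Christensen, Holk Thomsen and Trottner (2023) use such rates to learn a reflecting domain. For discrete data, Amorino and Gloter (2022a) give upper bounds with two regimes, and Amorino and Gloter (2022b) prove optimality when $d=1$. These results concern orders of magnitude.

Exact constants for the uniform norm go back to Korostelev (1993) and Donoho (1994). See Korostelev and Nussbaum (1999) for densities and Bertin (2004) for several variables. The closest earlier result is that of Butucea and Neumann (2005), who recover the constant of the independent case for discretely observed scalar diffusions. For level sets from independent data, Hausdorff rates are in Tsybakov (1997) and Singh, Scott and Nowak (2009).

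Our main contribution is the exact minimax risk for the multidimensional RBMD, up to the boundary and across sampling frequencies. It holds locally around every density of the class, with one estimator for all neighbourhoods. We assume that the drift is a gradient and that $S$ and the smoothness class are known. For $d=2$ we allow $\Delta\ge T^{-a}$ with any $a<1/\beta$, but we do not treat a continuous planar record. The estimator is designed to attain the constant, and we make no claim about its computational cost.

Several ideas are borrowed. The description of the constant by an extremal problem and the prior with independent signs come from Korostelev and Donoho. Taking the midpoint of all values compatible with the data is classical in optimal recovery (Micchelli and Rivlin, 1977). Dümbgen (2003) builds confidence bands from many local tests. For scores of discretely observed diffusions as conditional expectations, see Gobet (2002). Brownian bridges are used for home ranges by Horne et al. (2007).

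### 1.1 Roadmap

Section 2 describes the model, its ergodic properties and the information carried by one transition. Section 3 contains the main result, Theorem 1, the estimator, and the result on level sets, Theorem 2. Section 4 evaluates the constants in examples. The upper bounds are proved in Appendix A, the propositions of Section 2 in Appendix B, and the lower bounds in Appendix C.

## 2. Reflected Brownian motion with drift

### 2.1 Notation

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with $C^2$ boundary, and let $S=\overline D$. Any $x,y\in S$ are joined in $S$ by a path of length at most $C|x-y|$. For $x\in S$ and bounded $r$, the set $S\cap B(x,r)$ contains a ball of radius $cr$. The Hausdorff distance is $d_H$.

Fix $\beta=k+\gamma>1$, with $k$ an integer and $0<\gamma\le1$. Put
$$[f]_\beta=\sup_{x\ne y}\frac{\|D^kf(x)-D^kf(y)\|}{|x-y|^\gamma},$$
with the operator norm, the supremum being over the set on which $f$ is considered. Constants $c,C$ may change from line to line. They do not depend on $T$ or on the unknown density, and all $o(\cdot)$ terms are uniform in that density.

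### 2.2 The process and the sampling scheme

Fix $L>0$ and $0<g_0<1/|S|<g_1$, and let
$$\Sigma=\Big\{g\in C^k(S):\ \int_Sg=1,\ \ g_0\le g\le g_1,\ \ [g]_\beta\le L\Big\}.$$
This set is convex and compact in $C^1(S)$, so the uniform and $C^1$ topologies agree on it. For $g\in\Sigma$ the RBMD is the solution, unique in law, of
$$dX_t=dB_t+\tfrac12\nabla\log g(X_t)\,dt+\mathbf n(X_t)\,d\xi_t .\tag{1}$$
Here $\mathbf n$ is the inner normal and $\xi$ the boundary local time. The process is reversible with stationary law $\pi(dx)=g(x)dx$. A Lipschitz drift corresponds to $\beta=2$. The law of $X_0$ is arbitrary and does not depend on $g$.

We observe $Y_i=X_{i\Delta}$, $0\le i\le n$, where $T=n\Delta\to\infty$ and $\Delta=\Delta_T$ is bounded by a constant $\Delta_0$. The value $\Delta=0$ stands for a continuous record on $[0,T]$. Choose $h=h_T\to0$ such that
$$\frac{T\,h^{2\beta+d}}{\Delta+h^2}\sim2\ell,\qquad \ell=\log(1/h).\tag{2}$$
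Put $\theta_T=\Delta/h^2$. We assume the following throughout.

**H:** $\theta_T\to\theta\in[0,\infty]$. If $d=2$, then also $\theta_T/\ell\to\infty$.

For $d\ge3$, every sampling scheme satisfies **H** along subsequences.

In the rest of this section $\Delta>0$. Put $\alpha=\theta_T/(1+\theta_T)$, so that (2) reads $n\alpha h^{2\beta+d}\sim2\ell$. Put $\zeta=1/(1+\theta_T)$ if $d\ge3$, and $\zeta=\ell/(1+\theta_T)$ if $d=2$. Then $\zeta$ is bounded, and $\zeta\to0$ when $\theta=\infty$.

### 2.3 Ergodic properties

Let $p_t(x,y)$ be the transition density, and $R_t=R_t(x,y)=1+|x-y|^2/t$. We write $R=R_\Delta$. The symbol $\Gamma_t$ denotes a kernel $Ct^{-d/2}e^{-cR_t}$ whose constants may change, so it absorbs powers of $R_t$.

**Proposition 1.** *For $0<t\le1+\Delta_0$ and $x,y\in S$,*
$$ct^{-d/2}e^{-CR_t}\le p_t\le\Gamma_t,\qquad |\nabla_x\log p_t|+|\nabla_y\log p_t|\le \frac{CR_t}{\sqrt t},\qquad|\partial_t\log p_t|\le \frac{CR_t^2}{t}.$$

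Let $P$ be the transition operator of $(Y_i)$. For bounded $F\ge0$ put $b(F)=\sup_x\sum_{0\le i<\lceil1/\Delta\rceil}P^iF(x)$.

**Proposition 2.** *For every initial law, $N\ge1$ and $t>0$, with probability at least $1-6e^{-t}$,*
$$\Big|\sum_{i<N}F(Y_i)-N\pi(F)\Big|\le C\Big(\sqrt{N\pi(F)b(F)t}+b(F)t\Big).\tag{3}$$
*If $0\le F\le1$ and $\int F\le mh^d$, then*
$$b(PF)\le C(1+m)^{2/d}\zeta/\alpha,\qquad b(F)\le1+b(PF).\tag{4}$$

We mostly use the following consequence, obtained with $t=\ell^2$. If $|F|\le\Lambda\alpha$, $\int|F|\le\Lambda\alpha h^d$ and $N\le n$, then with probability at least $1-12e^{-\ell^2}$,
$$\Big|\sum_{i<N}F(Y_i)-N\pi(F)\Big|\le C\Lambda\ell^2h^{-\beta}.\tag{5}$$
This exceptional probability allows union bounds over polynomially many (in $1/h$) functions.

### 2.4 The information in one transition

Let $p'$ correspond to $g'\in\Sigma$. Differentiating $s\mapsto\int p'_s(x,z)p_{t-s}(z,y)dz$ gives Duhamel's formula
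$$p'_t(x,y)-p_t(x,y)=\frac12\int_0^t\!\!\int_Sp'_s(x,z)\,\nabla\log\frac{g'}{g}(z)\cdot\nabla_zp_{t-s}(z,y)\,dz\,ds.\tag{6}$$
By Proposition 1, $|p'_t-p_t|\le\sqrt t\,\|\nabla\log(g'/g)\|_\infty\Gamma_t$. Hence the derivative of $\log p_\Delta$, when $\log g$ moves in the direction $\varphi\in C^1(S)$, is the score
$$U_\varphi(x,y)=\frac1{2p_\Delta(x,y)}\int_0^\Delta\!\!\int_Sp_s(x,z)\,\nabla\varphi(z)\cdot\nabla_zp_{\Delta-s}(z,y)\,dz\,ds.\tag{7}$$
It satisfies $\int U_\varphi(x,y)p_\Delta(x,y)dy=0$. The information form is
$$I_g(\varphi,\psi)=\iint U_\varphi U_\psi\,p_\Delta(x,y)g(x)\,dx\,dy.$$

A *bump at $x_0$* is a function $\varphi\in C^1(S)$ that vanishes outside $B(x_0,Kh)$ and satisfies $\|\varphi\|_\infty+h\|\nabla\varphi\|_\infty\le K$, for a fixed $K$. Its weight is $w(x)=(1+|x-x_0|/h)^{-1}$.

**Proposition 3.** *Let $\varphi\in C^1(S)$.*

*(a) $|U_\varphi|\le C\sqrt\Delta\,\|\nabla\varphi\|_\infty R^C$.*

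*(b) $U_\varphi(x,y)=\varphi(y)-\int\varphi(z)\nu_{xy}(z)dz$, where $\nu_{xy}$ does not depend on $\varphi$, $\int\nu_{xy}=1$, and for every $m$*
$$|\nu_{xy}(z)|\le C_mR^{C_m}\{\Phi_m(z-x)+\Phi_m(z-y)\},\qquad\Phi_m(z)=\frac{|z|^{1-d}}{\sqrt\Delta\,(1+|z|/\sqrt\Delta)^{m}}.$$

*(c) If $\varphi$ is a bump, then $|U_\varphi(x,y)|\le C\sqrt\alpha\,R^C\{w(x)^d+w(y)^d\}$. If $\theta<\infty$, the exponent $d$ can be replaced by $d+1$.*

Seen at scale $h$ from any sequence of its points, $S$ converges along a subsequence to a set $E$, which is $\mathbb R^d$ or a closed half-space. Let $q_t$ be the transition density of Brownian motion in $E$, reflected if $E$ is a half-space. For $0<\theta<\infty$ define $U^E_f$ by (7), with $(E,q,\theta)$ in place of $(S,p,\Delta)$. Parts (a) and (b) hold for $U_f^E$, with the same proof, when $f$ and $\nabla f$ are bounded. Set
$$J^E_\theta(f,f')=\begin{cases}\frac14\int_E\nabla f\cdot\nabla f',&\theta=0,\\[3pt]\frac{1+\theta}{\theta}\int_E\int_EU^E_fU^E_{f'}\,q_\theta(x,y)\,dx\,dy,&0<\theta<\infty,\\[3pt]\int_Eff',&\theta=\infty.\end{cases}$$
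We write $J(f)=J(f,f)$ and omit the indices when they are clear. A *test function* on $E$ is the restriction of an element of $C_c^\infty(\mathbb R^d)$.

**Proposition 4.** *Let $g_T\in\Sigma$ and $x_T\in S$, with $g_T(x_T)\to a$ and $(S-x_T)/h\to E$. Let $\psi_T$ be bumps at $x_T$ such that $\psi_T(x_T+h\,\cdot)$ tends to a test function $\psi$ in $C^1_{\rm loc}(\operatorname{int}E)$. Then*
$$I_{g_T}(\psi_T,\psi_T)/(\alpha h^d)\to aJ(\psi).$$
*Suppose also that $\theta<\infty$, that $\|\varphi_T\|_\infty+h\|\nabla\varphi_T\|_\infty$ is bounded, and that $\varphi_T(x_T+h\,\cdot)\to f$ in the same sense. Then $I_{g_T}(\psi_T,\varphi_T)/(\alpha h^d)\to aJ(\psi,f)$.*

## 3. Estimation of the stationary distribution

For $v>0$ define
$$\omega^E_\theta(v)=\sup\big\{\|f\|_\infty:\ f\text{ a test function on }E,\ [f]_\beta\le L,\ J^E_\theta(f)\le v\big\}.\tag{8}$$
This is the same for all half-spaces, and we take $H=\{u_d\ge0\}$. For $t\ge1$ we have $\omega(v)\le\omega(tv)\le\sqrt t\,\omega(v)$, so $\omega$ is continuous. Put
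$$A_\theta(g)=\max\Big\{\omega_\theta^{\mathbb R^d}\big(d\max_Sg\big),\ \ \omega_\theta^{H}\big((d-1)\max_{\partial D}g\big)\Big\}.$$

**Theorem 1.** *Assume **H**. There is an estimator $\hat g$ such that, for every nonempty $\mathcal V\subset\Sigma$ that is relatively open in the uniform norm,*
$$\lim_{T\to\infty}h^{-\beta}\inf_{\check g}\sup_{g\in\mathcal V}\mathbb E_g\|\check g-g\|_\infty=\lim_{T\to\infty}h^{-\beta}\sup_{g\in\mathcal V}\mathbb E_g\|\hat g-g\|_\infty=\sup_{g\in\mathcal V}A_\theta(g)\in(0,\infty).$$
*The infimum is over all estimators, and the norm is taken over all of $S$.*

**Remark 1.** The choice $\mathcal V=\Sigma$ gives the global minimax risk. Shrinking $\mathcal V$ shows that $A_\theta(g)$ is the local minimax constant at $g$. The order of the risk is
$$h^\beta\asymp\Big(\frac{\log T}{T}\Big)^{\frac\beta{2\beta+d-2}}+\Big(\frac{\Delta\log T}{T}\Big)^{\frac\beta{2\beta+d}}.$$
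For a Lipschitz gradient drift and a fixed step this is $(\log n/n)^{2/(d+4)}$, compared with $n^{-1/(d+2)}$ in Cholaquidis et al. (2016).

### 3.1 The estimator

If $\Delta=0$, we first subsample with a step $o(h^2)$, which preserves (2) and $\theta=0$. So let $\Delta>0$. Let $\mathcal X$ be a maximal $h$-separated subset of $S$. For a function $\psi$ on $\mathbb R^d$, write $\psi_x=\psi((\cdot-x)/h)$, restricted to $S$.

For multi-indices $|j|\le k$ let $e^j(u)=u^j\mathbb 1_{\{|u|\le2\}}$. Let $\tilde g_N$ minimize, over $g'\in\Sigma$,
$$\max_{x\in\mathcal X,\,|j|\le k}\Big|\frac1N\sum_{i=1}^Ne^j_x(Y_i)-\int e^j_x\,g'\Big|.$$
Put $n_0=\lceil n/\ell\rceil$ and $n_1=n-n_0$. The pilot estimator is $\bar g=\tilde g_{n_0}$, and $\bar p,\bar U,\bar I$ are computed from it.

**Lemma 1.** *There is $C_0$ such that, with probability $1-O(h^{2\beta})$, for $N\in\{n_0,n\}$,*
$$\|\tilde g_N-g\|_\infty+h\|\nabla(\tilde g_N-g)\|_\infty\le C_0(n/N)h^\beta.$$

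Fix a level $\lambda$, which matters only for Theorem 2. Put $\kappa(x)=d-1$ at the points of $\mathcal X$ within $\ell h$ of $\partial D$. Do the same at the points within $2h$ of $\{\bar g=\lambda\}$, provided there are at most $\ell h^{1-d}$ of them. Put $\kappa(x)=d$ elsewhere. Each value $\kappa$ is then taken at $O(\ell h^{-\kappa})$ points.

Fix a sequence $\psi^1,\psi^2,\dots$ in $C_c^\infty(\mathbb R^d)$, bounded by one. Choose it so that every element of $C_c^\infty(\mathbb R^d)$ bounded by one is a $C^1$ limit of terms supported in a common ball.

Let $\mathcal C_M$ be the set of $g'\in\Sigma$ with $\|g'-\tilde g_n\|_\infty\le C_0h^\beta$ that pass the following tests, for all $x\in\mathcal X$ and $\psi\in\{\psi^1,\dots,\psi^M\}$. The first test uses single positions. With $\sigma_1^2=h^{-d}\int\psi_x^2\bar g$, it is
$$\Big|\frac1{n_1}\sum_{i>n_0}\psi_x(Y_i)-\int\psi_xg'\Big|\le h^{\beta+d}\Big(\sqrt{\kappa(x)}\,\sigma_1+\frac1M+C_1\sqrt\zeta\,(1+\|\psi\|_1)^{\frac12+\frac1d}\Big).\tag{9}$$
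The second uses consecutive pairs and is imposed only when $\theta<\infty$. With $\sigma_2^2=\bar I(\psi_x,\psi_x)/(\alpha h^d)$, it is
$$\Big|\frac1{n_1}\sum_{i>n_0}\bar U_{\psi_x}(Y_{i-1},Y_i)-\bar I\Big(\psi_x,\frac{g'}{\bar g}-1\Big)\Big|\le\alpha h^{\beta+d}\Big(\sqrt{\kappa(x)}\,\sigma_2+\frac1M\Big).\tag{10}$$

**Lemma 2.** *There is $C_1$ such that $\inf_{g\in\Sigma}\mathbb P_g(g\in\mathcal C_M)\to1$ for every fixed $M$.*

Choose $M=M_T\to\infty$ so slowly that this convergence persists, and write $\mathcal C=\mathcal C_{M_T}$. Define
$$\hat g(y)=\tfrac12\Big(\max_{g'\in\mathcal C}g'(y)+\min_{g'\in\mathcal C}g'(y)\Big),$$
with $\hat g=\tilde g_n$ if $\mathcal C$ is empty. This function is continuous. All the optimizations are over compact sets, with criteria continuous in $g'$, so measurable versions exist.

### 3.2 Level set estimation

Write $G_g(\lambda)=\{x\in S:g(x)\ge\lambda\}$ and $m_\lambda(g)=\min_{\{g=\lambda\}}|\nabla g|$. We use the following condition on $\mathcal V$.

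**HL:** There is $\delta>0$ such that every $g\in\mathcal V$ takes the value $\lambda$, and $|g(x)-\lambda|\le\delta$ implies both $|\nabla g(x)|\ge\delta$ and $\operatorname{dist}(x,\partial D)\ge\delta$.

It holds for small neighbourhoods of any density for which $\lambda$ is a regular value that is attained in $D$ and not on $\partial D$.

**Theorem 2.** *Assume **H**, and let $\mathcal V\subset\Sigma$ be nonempty, relatively open and satisfy **HL**. Then*
$$\lim_{T\to\infty}h^{-\beta}\inf_{\check G}\sup_{g\in\mathcal V}\mathbb E_g\,d_H\big(\check G,G_g(\lambda)\big)=\frac{\omega_\theta^{\mathbb R^d}\big((d-1)\lambda\big)}{\inf_{g\in\mathcal V}m_\lambda(g)},$$
*and $G_{\hat g}(\lambda)$ attains the limit. The same holds for the contour $\{g=\lambda\}$ and its estimator $\{\hat g=\lambda\}$. Empty estimates are replaced by $S$.*

## 4. Examples

### 4.1 The three regimes

Let $(s,N)=(2\beta+d-2,\,T)$ if $\theta=0$, and $(s,N)=(2\beta+d,\,n)$ if $\theta=\infty$. Rescaling $f$ in (8) gives
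$$h^\beta\omega^E_\theta(v)\sim c^E_\theta\,L^{1-2\beta/s}\Big(\frac{2v\log N}{sN}\Big)^{\beta/s},$$
where $c_\theta^E$ is the value of (8) for $L=v=1$. For $\theta=\infty$, the interior term has the form found by Korostelev and Nussbaum (1999).

Now let $0<\theta<\infty$ and $E=\mathbb R^d$. Itô's formula along the Brownian bridge $W$ from $x$ to $y$ gives
$$U^E_f(x,y)=\tfrac12\big(f(y)-f(x)\big)-\tfrac14\,\mathbb E\int_0^\theta\operatorname{div}\nabla f(W_s)\,ds.$$
Plancherel's identity in $x$ and a Gaussian integration in $y-x$ then give
$$J(f)=\frac{1+\theta}{\theta}\int j\Big(\frac{\theta|\xi|^2}2\Big)\frac{|\hat f(\xi)|^2\,d\xi}{(2\pi)^d},\qquad j(t)=\frac{1-e^{-t}}2+\frac{t^2}4\int_0^1\!\!\int_0^1e^{-t(u+v-2uv)}du\,dv.$$
For large $t$ we have $j(t)=1+1/t+O(t^{-2})$. Averages over single positions have the long-run variance multiplier $\coth(t/2)$, whose inverse is less than one. This comparison motivates the use of pairs in (10).

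### 4.2 The effect of the boundary

Take $f$ on $\mathbb R^d$ with $f(0)=\|f\|_\infty$ and symmetrize it in $u_d$. By convexity this preserves the constraints in (8). Its restriction to $H$ satisfies $J^H(f)\le\frac12J^{\mathbb R^d}(f)$. For $0<\theta<\infty$ this is Jensen's inequality, since $U_f^H(x,y)$ is the average of $U_f^{\mathbb R^d}(x,\cdot)$ over $y$ and its mirror image, weighted by the Gaussian densities.

Thus $\omega^H(v)\ge\omega^{\mathbb R^d}(2v)$. The boundary therefore determines $A_\theta(g)$ whenever $\max_{\partial D}g\ge\frac d{2(d-1)}\max_Sg$.

### 4.3 Lipschitz drift in three dimensions

Let $d=3$, $\beta=2$ and $\theta=0$. Averaging over rotations reduces (8) in $\mathbb R^3$ to radial $f$. With $\mu=-f'$, we must maximize $\int_0^\infty\mu$ subject to $\mu(0)=0$, $|\mu'|\le L$ and $\pi\int\mu^2r^2dr\le v$.

Let $b=(5+\sqrt{70})/9$ and $c=(2-b)b^2$. Let $\mu_*(r)$ equal $r$ on $[0,1]$, $2-r$ on $[1,b]$, and $c/r^2$ beyond $b$. By the choice of $b$, the function $V(r)=\int_r^b(1-\mu_*(s)s^2/c)ds$ is nonnegative on $[0,1]$ and nonpositive on $[1,b]$. If $|\mu'|\le1$ and $\int\mu^2r^2\le\int\mu_*^2r^2$, then
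$$\int(\mu-\mu_*)=\int_0^b(\mu'-\mu_*')V+\frac1c\int(\mu-\mu_*)\mu_*r^2\le0.$$
So a rescaling of $\mu_*$ is optimal, and it is approached by cutting off and smoothing. We have $\int\mu_*\approx1.6321$ and $\int\mu_*^2r^2\approx1.4827$, whence $\omega_0^{\mathbb R^3}(v)\approx0.882\,L^{1/5}v^{2/5}$. The minimax Hausdorff risk for the core area is asymptotic to
$$K_3\,\frac{L^{1/5}}{\inf_{\mathcal V}m_\lambda}\Big(\frac{\lambda\log T}T\Big)^{2/5},\qquad K_3\approx0.807.$$

## 5. Appendix A

This appendix proves the lemmas of Section 3 and the upper bounds.

*Proof of Lemma 1.* Let $[\varphi]_\beta\le2L$. On $S\cap B(x,2h)$, replace $\varphi$ by its Taylor polynomial of degree $k$. The error in the $i$th derivative is $O(h^{\beta-i})$. Since this set contains a ball of radius $ch$, equivalence of norms on polynomials gives
$$\max_{i\le k}h^i\|D^i\varphi\|_\infty\le C\Big(h^\beta+h^{-d}\max_{x,j}\Big|\int e^j_x\varphi\Big|\Big)\le C\big(h^\beta+\|\varphi\|_\infty\big).\tag{11}$$
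Apply (3) and (4) to the positive and negative parts of $e^j_x$, with $t=(d+2\beta)\ell$. With probability $1-O(h^{2\beta})$, the criterion defining $\tilde g_N$ is at most $C(n/N)h^{\beta+d}$ at $g$, and hence also at $\tilde g_N$. Now apply (11) to $\tilde g_N-g$. ∎

*Proof of Lemma 2.* We use the inequality of Freedman (1975). If a martingale $Z$ starts at zero and has increments bounded by $b$, then
$$\mathbb P(|Z_N|\ge a,\ \langle Z\rangle_N\le V)\le2\exp\{-a^2/(2V+2ab)\}.$$
Condition on $Y_0,\dots,Y_{n_0}$. By Lemma 1 we may assume that $\|\bar g-g\|_\infty+h\|\nabla(\bar g-g)\|_\infty\le\varepsilon:=C_0\ell h^\beta$. The same lemma handles the constraint involving $\tilde g_n$.

Fix $\psi$ and $x$, and write $\kappa=\kappa(x)$. It suffices to show that $g$ fails each test with probability $O(h^{\kappa+c})$, where $c>0$ may depend on $M$. The numbers $\sigma_1,\sigma_2$ are bounded, the second by Proposition 3(c). For bounded $\sigma$ and large $T$,
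$$\frac{(\sqrt\kappa\,\sigma+1/(2M))^2}{\sigma^2+o(1)}\ge\kappa+2c.\tag{12}$$

*Test (9).* Write $\psi_x(Y_i)$ as $P\psi_x(Y_{i-1})$ plus a martingale difference bounded by 2. Apply (3) and (4) to $P(\psi_x^\pm)$ with $t=(d+1)\ell$. Outside probability $O(h^{d+1})$, the average of the $P\psi_x(Y_{i-1})$ differs from $\pi(\psi_x)$ by at most
$$h^{\beta+d}\big\{C_1\sqrt\zeta\,(1+\|\psi\|_1)^{1/2+1/d}+o(1)\big\},$$
with $C_1$ independent of $\psi$.

By (5) for $P(\psi_x^2)$, with $\Lambda=C/\alpha$, the martingale has predictable variation at most $n_1h^d(\sigma_1^2+o(1))$. Apply Freedman's inequality with $a=n_1h^{\beta+d}(\sqrt\kappa\,\sigma_1+1/(2M))$. By (12) and $n_1h^{2\beta+d}\ge(2-o(1))\ell$, the bound is $2h^{\kappa+c}$.

*Test (10).* Here $\theta<\infty$, so $\alpha\asymp\theta_T$. Let $u=g/\bar g-1$. Then
$$\sqrt\Delta\,\|\nabla\log(1+u)\|_\infty\le C\varepsilon\sqrt\alpha,\qquad\sqrt\Delta\,\|\nabla\log(1+u)-\nabla u\|_\infty\le C\varepsilon^2\sqrt\alpha.$$
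Use (6), and then substitute the resulting bound back into (6). This gives
$$|p_s-\bar p_s|\le\varepsilon\sqrt\alpha\,\Gamma_s\quad(s\le\Delta),\qquad|p_\Delta-\bar p_\Delta-\bar p_\Delta\bar U_u|\le\varepsilon^2\sqrt\alpha\,\Gamma_\Delta.$$

Let $F_r(z)=\int\bar U_{\psi_x}(z,y)^rp_\Delta(z,y)dy$ for $r=1,2$. Recall that $\bar U_{\psi_x}$ is centred under $\bar p_\Delta$. By Proposition 3(c), (5) applies to $F_1$ with $\Lambda=C\varepsilon$ and to $F_2$ with $\Lambda=C$. Moreover,
$$\pi(F_1)=\bar I(\psi_x,u)+O(\varepsilon^2\alpha h^d),\qquad\pi(F_2)=\alpha h^d(\sigma_2^2+O(\varepsilon)).$$
Hence, outside probability $O(e^{-\ell^2})$,
$$\sum_{i>n_0}F_1(Y_{i-1})=n_1\bar I(\psi_x,u)+O(\ell^3),\qquad\sum_{i>n_0}F_2(Y_{i-1})=n_1\alpha h^d(\sigma_2^2+o(1)).$$
The error $O(\ell^3)$ is negligible compared with $n_1\alpha h^{\beta+d}\sim2\ell h^{-\beta}$.

Replace $\bar U_{\psi_x}$ by zero where its modulus exceeds $h^{-\beta/2}$. Its conditional absolute moment of any order $r\ge2$ is at most $C_r\alpha$, and $n\alpha\le C\ell h^{-2\beta-d}$. Taking $r$ large, the truncation changes the sum with probability $O(h^{d+1})$, and changes the sum of conditional means by $o(1)$. Apply Freedman's inequality with $b=2h^{-\beta/2}$ and $a=n_1\alpha h^{\beta+d}(\sqrt\kappa\,\sigma_2+1/(2M))$. Since $ab=o(n_1\alpha h^d)$, (12) again gives $2h^{\kappa+c}$. ∎

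The next lemma turns inequalities against test functions into a bound by (8). When $\theta<\infty$ the form $J$ vanishes on constants, so a growth condition is needed.

**Lemma 3.** *Let $f$ be defined on $E$, with bounded derivatives of orders $0,\dots,k$ and $[f]_\beta\le L$. Suppose that $|J(\psi,f)|\le\sqrt{vJ(\psi)}$ for all test functions $\psi$. If $\theta<\infty$, suppose also that $\int_{E\cap B(0,r)}f^2\le Cr^2$ for $r\ge1$. Then $\|f\|_\infty\le\omega^E_\theta(v)$.*

*Proof.* If $\chi$ is smooth, with $0\le\chi\le1$ and bounded derivatives, Leibniz's rule gives
$$[\chi(\cdot/r)f]_\beta\le[f]_\beta+O(r^{-\gamma}).\tag{13}$$
Call $F$ *regular* if its derivatives up to order $k$ are bounded, $[F]_\beta<\infty$, and $F,\nabla F$ are integrable. Cut off such an $F$ using (13), and mollify by averaging translates directed into $E$. This produces test functions that converge to $F$ pointwise and in $W^{1,1}\cap W^{1,2}$, with seminorms at most $[F]_\beta+o(1)$.

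We have $J(\psi)\le C\|\psi\|^2_{W^{1,2}}$ and $|J(\psi,f)|\le C\|\psi\|_{W^{1,1}}$. For $0<\theta<\infty$ this follows from Proposition 3(b) and Young's inequality. Thus the hypothesis extends to regular $\psi$, and every regular $F$ satisfies
$$\|F\|_\infty\le\omega(v)\max\big\{1,\ [F]_\beta/L,\ \sqrt{J(F)/v}\big\}.\tag{14}$$

Let $\chi=\chi_r=(1+|\cdot|^2/r^2)^{-d}$, $r\ge1$. Then $\chi f$ and $\chi^2f$ are regular. If $\theta=\infty$, the hypothesis says that $\int f^2\le v$. We then apply (14) to $\chi_rf$ and let $r\to\infty$.

Let $0<\theta<\infty$. Write $\|\cdot\|$ for the norm of $L^2(\frac{1+\theta}\theta q_\theta\,dx\,dy)$, so that $J(F)=\|U^E_F\|^2$. By Proposition 3(b), for $i=1,2$,
$$U^E_{\chi^if}=\chi(y)^i(U^E_f+e_i),\qquad e_i(x,y)=\int\Big(1-\frac{\chi(z)^i}{\chi(y)^i}\Big)f(z)\nu_{xy}(z)\,dz.$$
We have $\chi(y)|1-\chi(z)^i/\chi(y)^i|\le Cr^{-1}(1+|z-y|)^{C}\chi(z)$. Young's inequality and the growth condition therefore give
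$$\|\chi(y)e_i\|\le Cr^{-1}\|\chi f\|_{L^2(E)}\le C.$$
Put $V=\chi(y)U^E_f$, which has finite norm. The hypothesis with $\psi=\chi^2f$ yields
$$\|V\|^2-C\|V\|\le J(\chi^2f,f)\le\sqrt v\,(\|V\|+C).$$
So $\|V\|$, and hence $J(\chi_rf)$, is bounded uniformly in $r$. For $\theta=0$ the same argument applies with $U^E_F=\nabla F/2$ in $L^2(E;\mathbb R^d)$, since then $|e_i|\le C|f|/r$.

By dominated convergence, $J(\psi,\chi_rf)\to J(\psi,f)$ for every test function $\psi$. Therefore $U^E_{\chi_rf}$ converges weakly, in the closure of $\{U^E_\psi\}$, to an element of norm at most $\sqrt v$. By Mazur's lemma there are finite convex combinations $F_m$ of $\{\chi_rf:r\ge m\}$ with $\limsup J(F_m)\le v$. They converge pointwise to $f$, and $[F_m]_\beta\le L+o(1)$ by (13). Now apply (14). ∎

*Proof of the upper bound in Theorem 1.* Let $\Omega_T$ be the event that $g\in\mathcal C$ and the bounds of Lemma 1 hold. Take any densities $g_T\in\Sigma$, samples in the corresponding events $\Omega_T$, and points $y_T\in S$. Let $x_T\in\mathcal X$ be within $h$ of $y_T$. Pass to a subsequence along which $\kappa(x_T)=\kappa$, $g_T(x_T)\to a$ and $(S-x_T)/h\to E$. We claim that
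$$\limsup h^{-\beta}|\hat g(y_T)-g_T(y_T)|\le\omega^E_\theta(\kappa a).\tag{15}$$

Let $g',g''\in\mathcal C$ attain the maximum and the minimum at $y_T$, and put
$$f_T(u)=\frac{(g'-g'')(x_T+hu)}{2h^\beta}.$$
The normalized error in (15) is at most $f_T((y_T-x_T)/h)$. We have $|f_T|\le C_0$ and $[f_T]_\beta\le L$, and by (11) the derivatives up to order $k$ are bounded. Along a further subsequence, $f_T\to f$ in $C^k_{\rm loc}(\operatorname{int}E)$. Since the $f_T$ are uniformly Lipschitz, it suffices to check that $f$ satisfies the hypotheses of Lemma 3 with $v=\kappa a$.

Subtract the tests passed by $g'$ and $g''$, and let $T\to\infty$. If $\theta=\infty$, then $\zeta\to0$ and (9) gives $|J(\psi,f)|\le\sqrt{\kappa aJ(\psi)}$. If $\theta<\infty$, the same inequality follows from (10) and Proposition 4, applied to $\bar g$ and $\varphi_T=(g'-g'')/(2h^\beta\bar g)$. It extends from the $\psi^i$ to all test functions by density and homogeneity.

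If $\theta<\infty$, then $d\ge3$, and (9) also gives
$$\Big|\int_E\psi f\Big|\le C(1+\|\psi\|_1)^{1/2+1/d}\qquad\text{when }|\psi|\le1.$$
Approximate $\mathbb 1_B\operatorname{sign}f$, where $B$ is a bounded measurable subset of $\{|f|>t\}$. We get $t|B|\le C(1+|B|)^{1/2+1/d}$. Since $f$ is bounded, this implies $|\{|f|>t\}|\le Ct^{-2d/(d-2)}$. Therefore
$$\int_{E\cap B(0,r)}f^2\le C\int_0^\infty t\min\big(r^d,t^{-2d/(d-2)}\big)dt\le Cr^2.$$
This proves (15).

If $E$ is a half-space, then $\operatorname{dist}(x_T,\partial D)=O(h)$ and $\kappa=d-1$. In all cases $\kappa\le d$. So (15) gives $\|\hat g-g\|_\infty\le h^\beta(A_\theta(g)+o(1))$ on $\Omega_T$, uniformly in $g$.

The complement of $\Omega_T$ has probability $o(1)$. On it the error is still at most $2C_0h^\beta$, except on an event of probability $O(h^{2\beta})$, where it is at most $g_1$. Taking expectations finishes the proof. ∎

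*Proof of the upper bound in Theorem 2.* The gradients of elements of $\Sigma$ are equicontinuous. Under **HL**, start from a point where $g=\lambda+o(1)$ and move a distance $t=o(1)$ along or against the gradient. Then $g$ increases or decreases, respectively, by at least $t(m_\lambda(g)-o(1))$.

In particular, on $\Omega_T$ the contours of $\bar g$ and $g$ are at Hausdorff distance $O(\ell h^\beta)=o(h)$. By the implicit function theorem, the contour of $g$ is covered by $O(h^{1-d})$ balls of radius $h$. Hence $\kappa=d-1$ at all grid points within $3h/2$ of it. By (15),
$$|\hat g-g|\le e_T:=h^\beta\big\{\omega^{\mathbb R^d}_\theta((d-1)\lambda)+o(1)\big\}\qquad\text{within }h/2\text{ of }\{g=\lambda\}.$$

Let $y$ belong to either contour, or to $G_g(\lambda)\triangle G_{\hat g}(\lambda)$. Then $|g(y)-\lambda|\le2C_0h^\beta$. So $y$ is within $O(h^\beta)$ of $\{g=\lambda\}$, and therefore $|g(y)-\lambda|\le e_T$.

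Put $t=(1+o(1))e_T/m_\lambda(g)$, with a suitable $o(1)$. Such a point $y$ is within $t$ of $\{g=\lambda\}$. If $g(y)\ge\lambda$, a move of length $t$ along the gradient reaches $\{\hat g>\lambda\}$. If $g(y)=\lambda$, the opposite move reaches $\{\hat g<\lambda\}$, so the segment between the two meets $\{\hat g=\lambda\}$. Thus both Hausdorff distances are at most $t$.

Off $\Omega_T$, the same argument gives the bound $Ch^\beta$ whenever the bounds of Lemma 1 hold. The remaining event has probability $O(h^{2\beta})$. ∎

## 6. Appendix B

This appendix proves the propositions of Section 2. Write $\tilde p_t(x,y)=p_t(x,y)/g(y)$ for the symmetric heat kernel.

*Proof of Proposition 1.* We use two standard facts, on bounded time intervals.

First, the form $\frac12\int_D|\nabla v|^2g$ on $H^1(D)$ satisfies volume doubling and the Poincaré inequality, uniformly over $\Sigma$. This implies the stated two-sided Gaussian bounds and the parabolic Harnack inequality (Sturm, 1996; Gyrya and Saloff-Coste, 2011, Chapters 2 and 3). In particular,
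$$p_s(x',y)\le Cp_t(x,y)\qquad\text{if }t/2\le s<t\text{ and }|x-x'|^2\le t-s.$$

Second, consider a solution $v$ of the heat equation with bounded drift and zero Neumann data on a $C^2$ domain. For $r^2\le t/2$ it satisfies, up to the boundary,
$$|\nabla v(t,x)|\le Cr^{-1}\sup\{|v(s,x')|:\ t-r^2\le s\le t,\ x'\in S\cap B(x,r)\}$$
(Lieberman, 1987, 1996).

For the time derivative we use analyticity, in the spirit of Davies (1997). Let $F(z)=\tilde p_{tz}(x,y)/\tilde p_t(x,y)$. By the spectral expansion and Cauchy–Schwarz, $F$ is holomorphic for $\operatorname{Re}z>0$, and $|F|\le Ce^{CR_t}$ for $1/4\le\operatorname{Re}z\le2$. By Harnack's inequality, $|F|\le C$ on $[1/2,1]$.

Put $z=3/4+(\varsigma+1/\varsigma)/8$ and apply the three circles theorem on $1\le|\varsigma|\le2$. It gives $|F|\le C$ for $1\le|\varsigma|\le1+1/R_t$. The image of this annulus is a filled ellipse with foci $1/2$ and $1$, which contains the disc $|z-1|\le1/(16R_t^2)$. Cauchy's estimate gives $|F'(1)|\le CR_t^2$.

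We have also shown that $p_{t+r^2}(x,y)\le Cp_t(x,y)$ for $r^2=t/(16R_t^2)$. The gradient estimate and Harnack's inequality now give
$$|\nabla_xp_t|\le Cr^{-1}p_{t+r^2}\le CR_t\,t^{-1/2}p_t.$$
The bound in $y$ follows from the symmetry of $\tilde p$. ∎

*Proof of Proposition 2.* Let $r=\lceil1/\Delta\rceil$ and $F_*=\sum_{i<r}P^iF$. By Proposition 1, $P^r$ has a density bounded below, so it contracts oscillations by a fixed factor. Hence $u=\sum_{j\ge0}P^{jr}(F_*-\pi(F_*))$ satisfies
$$\|u\|_\infty\le B:=Cb(F),\qquad u-Pu=F-\pi(F).$$
For $0<\eta\le1/2$ put $v=1\pm\eta u/B$, which takes values in $[1-\eta,1+\eta]$. Since $1+s\le e^s$, we have $Pv\le v\exp\{\mp\eta(F-\pi(F))/(Bv)\}$. Therefore
$$v(Y_N)\exp\Big\{\pm\frac\eta B\sum_{i<N}\frac{F(Y_i)-\pi(F)}{v(Y_i)}\Big\}$$
is a supermartingale. With probability at least $1-6e^{-t}$, both exponents are at most $t$. As $F\ge0$, the left side of (3) is then at most $C(\eta N\pi(F)+Bt/\eta)$. Optimizing in $\eta$ proves (3).

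For (4), the Gaussian upper bound gives
$$b(PF)\le\Delta^{-1}\int_0^{1+\Delta_0}\min(1,Cmh^dt^{-d/2})\,dt.$$
The integral is at most $Cm^{2/d}h^2$ if $d\ge3$, and at most $C(1+m)h^2\ell$ if $d=2$. The second inequality in (4) is immediate. ∎

*Proof of Proposition 3.* Fix $x,y$. For $0<s<\Delta$ put
$$u_s=\tilde p_s(x,\cdot),\quad v_s=\tilde p_{\Delta-s}(\cdot,y),\quad\sigma=\min(s,\Delta-s),\quad\rho(z)=R_s(x,z)+R_{\Delta-s}(z,y).$$
The bridge from $x$ to $y$ has density $b_s=g\,u_sv_s/\tilde p_\Delta(x,y)$ at time $s$.

By Proposition 1, $|\nabla\log b_s|\le C\rho/\sqrt\sigma$. So $b_s\ge cb_s(z)$ on $S\cap B(z,\sqrt\sigma/\rho(z))$. Since $\int b_s=1$, this gives $b_s\le C\sigma^{-d/2}\rho^d$. The Gaussian bounds also give $b_s\le C\sigma^{-d/2}e^{CR-c\rho}$. Use the first bound when $\rho$ is at most a large multiple of $R$, and the second otherwise. For every $m$,
$$b_s(z)\le C_m\,\sigma^{-d/2}R^{m+d}\rho(z)^{-m}.\tag{16}$$

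(a) We have $U_\varphi=\frac12\int_0^\Delta\!\int b_s\nabla\varphi\cdot\nabla\log v_s$ and $|\nabla\log v_s|\le C\rho/\sqrt{\Delta-s}$. Now use (16).

(b) The function $v_s$ solves the backward equation with the Neumann condition. Green's formula, applied to $u_s\varphi$ and $v_s$, gives
$$\frac12\int u_s\nabla\varphi\cdot\nabla v_s\,d\pi=\int\varphi\Big(u_s\partial_sv_s-\frac12\nabla u_s\cdot\nabla v_s\Big)d\pi.$$
No boundary condition on $\varphi$ is needed. On $(\Delta/2,\Delta)$ write $u\,\partial_sv=\partial_s(uv)-v\,\partial_su$, and note that $\int\varphi b_s\to\varphi(y)$ as $s\uparrow\Delta$. This gives the representation, with
$$\nu_{xy}=b_{\Delta/2}+\int_0^\Delta b_s\Big(\tfrac12\nabla\log u_s\cdot\nabla\log v_s-\mathbb 1_{\{s<\Delta/2\}}\partial_s\log v_s+\mathbb 1_{\{s>\Delta/2\}}\partial_s\log u_s\Big)ds.$$
The time derivative always falls on the longer leg of the bridge. By Proposition 1, the bracket is therefore at most $C\rho^2(\sigma\Delta)^{-1/2}$ in modulus. The bound on $\nu_{xy}$ follows from (16) and
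$$\int_0^{\Delta}(s\Delta)^{-1/2}s^{-d/2}(1+|z|^2/s)^{-m-d}ds\le C_m\Phi_m(z).$$
Taking $\varphi=1$ gives $\int\nu_{xy}=1$.

(c) Suppose that $\theta_T\ge1$. Direct integration gives, for $m\ge1$,
$$\int|\varphi(z)|\Phi_m(z-x)dz\le\frac{C\theta_T^{-1/2}w(x)^{d-1}}{(1+|x-x_0|/\sqrt\Delta)^{m}}\le Cw(x)^d\min\Big\{1,\frac1{\sqrt{\theta_T}\,w(x)}\Big\}.\tag{17}$$
If $\theta_T$ is bounded and $m\ge2$, the middle term is at most $Cw(x)^{d+1}$. Now use (b).

If $\theta_T\le1$, write $U_\varphi=\int(\varphi(y)-\varphi(z))\nu_{xy}(z)dz$. The difference is at most $C|y-z|/h$, and it vanishes unless $y$ or $z$ lies in $B(x_0,Kh)$. For large $m$, integration gives $C\sqrt{\theta_T}\,R^C\{w(x)^{d+1}+w(y)^{d+1}\}$. ∎

*Proof of Proposition 4.* Let $\theta=\infty$. By Proposition 3(b) and (17), the squared $L^2(gp_\Delta)$ distance between $U_{\psi_T}(x,y)$ and $\psi_T(y)$ is at most
$$C\int w^{2d}\min\{1,1/(\theta_Tw^2)\}=o(h^d).$$
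Since $\alpha\to1$ and $h^{-d}\int\psi_T^2g_T\to a\int_E\psi^2$, the claim follows.

For finite $\theta$ we first identify the limit of the rescaled kernels. Suppose that $r=r_T\to0$ and $(S-z_T)/r\to E'$. We show that
$$r^dp_{r^2t}(z_T+ru,z_T+rv)\to q_t(u,v)\tag{18}$$
locally uniformly for $t>0$ and $u,v\in\operatorname{int}E'$, where $q$ is the kernel of $E'$.

By Proposition 1 and the Arzelà–Ascoli theorem there are subsequential limits $q'$. The gradients converge weakly, with Gaussian bounds, and the rescaled drift is $O(r)$. Passing to the limit in the weak forward equation gives
$$\int_{E'}q'_t(u,\cdot)F=F(u)-\frac12\int_0^t\!\!\int_{E'}\nabla q'_s(u,\cdot)\cdot\nabla F\,ds,\qquad F\in C_c^\infty(\mathbb R^d).$$
If $E'$ is a half-space, extend $q'$ by even reflection. We obtain a solution of the heat equation in $\mathbb R^d$ with Gaussian bounds, started from a unit mass at $u$ and, for a half-space, another at its mirror image. Taking Fourier transforms gives $q'=q$.

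The scores converge along with the kernels. Indeed, in the rescaled form of (7), the first two factors converge locally uniformly and the third converges weakly. All are bounded for fixed $s$, the tails are Gaussian, and the inner integral is bounded by a constant times the inverse square root of the remaining time.

For $0<\theta<\infty$, take $r=h$ and $z_T=x_T$. The rescaled scores converge pointwise to $U^E_\psi$ and $U^E_f$. Proposition 3(a),(c) allows dominated convergence in $I_{g_T}$.

For $\theta=0$, fix $u\in\operatorname{int}E$ and take $z_T=x_T+hu$ and $r=\sqrt\Delta$, so that $E'=\mathbb R^d$. The gradient of $\theta_T^{-1/2}\varphi_T(z_T+r\,\cdot)$ tends to the constant $\nabla f(u)$. The score of a linear function in $\mathbb R^d$ is half its increment. Hence
$$\theta_T^{-1/2}U_{\varphi_T}(z_T,z_T+rv)\to\tfrac12\nabla f(u)\cdot v,$$
and likewise for $\psi_T$. In the variables $(u,v)$, the integrand of $I_{g_T}/(\alpha h^d)$ is dominated by $C(1+|u|)^{-d-1}e^{-c|v|^2}$. The limit is $\frac a4\int_E\nabla\psi\cdot\nabla f$. ∎

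## 7. Appendix C

This appendix proves the lower bounds. Call $g\in\Sigma$ *strict* if $g_0<g<g_1$ and $[g]_\beta<L$. Mixing with the uniform density shows that strict densities are dense in $\Sigma$.

**Lemma 4.** *Let $g$ be strict and $x_*\in S$. Then $g$ is a $C^1$ limit of strict densities that coincide near $x_*$ with the Taylor polynomial $Q$ of $g$ of degree $k$ at $x_*$.*

*Proof.* Take $x_*=0$. Let $\chi_0$ be smooth and nondecreasing, equal to 0 on $(-\infty,-2]$ and to 1 on $[-1,\infty)$. Put $\chi(x)=\chi_0(\eta\log|x|)$, $v=g-Q$ and $g_\eta=Q+\chi v$.

We have $|D^i\chi|\le C\eta|x|^{-i}$ for $1\le i\le k+1$, and $|D^iv|\le C|x|^{\beta-i}$ for $i\le k$. So $e=D^k(\chi v)-\chi D^kv$ satisfies $|e|\le C\eta|x|^\gamma$ and $|\nabla e|\le C\eta|x|^{\gamma-1}$. Its $\gamma$-Hölder seminorm is therefore $O(\eta)$. For $|x|\le|y|$,
$$|\chi(y)-\chi(x)|\,\|D^kv(x)\|\le C\eta|x|^\gamma\log(|y|/|x|)\le C\eta|x-y|^\gamma.$$
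Thus $[g_\eta]_\beta\le[g]_\beta+C\eta$, and $g_\eta\to g$ in $C^1$ as $\eta\to0$. Restore the total mass with a small multiple of a fixed smooth function supported away from $x_*$. ∎

Let $g_*$ be strict, and a polynomial of degree at most $k$ near $x_*$. Let $\mathcal M$ be a small piece, around $x_*$, of one of the following:

- $D$, with $\kappa=d$ and $E=\mathbb R^d$;
- $\partial D$, with $\kappa=d-1$ and $E=H$;
- a $C^1$ hypersurface in $D$, with $\kappa=d-1$ and $E=\mathbb R^d$.

Let $f\in C_c^\infty(\mathbb R^d)$ satisfy $[f]_\beta<L$ on $E$ and $J^E_\theta(f)<\kappa g_*(x_*)$. Shrink $\mathcal M$ and choose $\varepsilon>0$ so that $J(f)<(1-\varepsilon)\kappa\inf_{\mathcal M}g_*$.

Choose $N\asymp h^{-(1-\varepsilon)\kappa}$ points $x_j\in\mathcal M$ at mutual distances at least $h^{1-\varepsilon}$. Put $f_j=f(O_j(\cdot-x_j)/h)$. In the boundary case $O_j$ is a rotation taking $\mathbf n(x_j)$ to the inner normal of $H$, and otherwise it is the identity. For $\tau\in[-1,1]^N$ let
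$$\gamma_\tau=g_*+h^\beta\sum_j\tau_jf_j,\qquad g_\tau=\gamma_\tau\Big/\int_S\gamma_\tau.$$
The normalizing constant is $1+o(h^\beta)$. It does not affect the drift in (1).

**Lemma 5.** *For large $T$, all $g_\tau$ belong to $\Sigma$. Uniformly over decision rules $\hat\tau$,*
$$2^{-N}\sum_{\tau\in\{-1,1\}^N}\mathbb P_{g_\tau}(\hat\tau=\tau)\to0.$$

*Proof. Membership in $\Sigma$.* Fix a large $K$. For $|x-y|\ge Kh$, the bumps add at most $CK^{-\gamma}$ to the Hölder quotient of $g_*$. Suppose that $|x-y|<Kh$ and that one of the points lies in the support of a bump. Then no other bump is involved, and $D^kg_*(x)=D^kg_*(y)$. The quotient is at most the seminorm of $f$ on $E$ plus $o(1)$, because $f$ is smooth and the rescaled domain converges to $E$. The strict inequalities give $g_\tau\in\Sigma$.

We may assume that $\Delta>0$. For a continuous record and fixed $T$, martingale convergence shows that the best success probability is the limit of those for dyadic subsamples. A sufficiently fine subsample satisfies (2) with the same $h$.

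*One transition.* Fix $\tau\in\{-1,1\}^N$ and work under $g_\tau$. All estimates are uniform in $\tau$ and in the indices. Let $p$ be the transition density over one step, and $p^j$ the one obtained by reversing $\tau_j$. Put
$$H_j(x)=\int\big(\sqrt{p^j}-\sqrt p\big)^2dy,\qquad a_j=\tfrac n2\,\pi(H_j).$$
Move the $j$th coordinate through $[-1,1]$. At an intermediate point $\tau'$, the derivative of the log transition density is $h^\beta U_{f_j/\gamma_{\tau'}}$, computed under $g_{\tau'}$. Cauchy–Schwarz and Proposition 4 give
$$\pi(H_j)\le\alpha h^{2\beta+d}\{J(f)/g_*(x_j)+o(1)\}.$$
The $o(1)$ is uniform because Proposition 4 applies to arbitrary sequences. By (2), there is $\delta\in(0,1)$ with
$$a_j\le(1-\delta)\log N.\tag{19}$$
Let $w_j$ be the weight at $x_j$, and $W_j=w_j(x)^d+w_j(y)^d$. Proposition 3(c) gives
$$|\log(p^j/p)|\le Ch^\beta\sqrt\alpha\,R^CW_j,\qquad\big|\sqrt{p^j}-\sqrt p\big|\le h^\beta\sqrt\alpha\,W_j\,\Gamma_\Delta^{1/2}.\tag{20}$$

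For fixed $s\in(0,1)$ put $H_{j,s}=1-\int(p^j)^sp^{1-s}dy$. Taylor's formula in $\log(p^j/p)$ gives
$$|H_{j,s}-2s(1-s)H_j|\le C\int|\log(p^j/p)|^3(p^j+p)\,dy.$$
By (20), this difference satisfies the hypotheses of (5) with $\Lambda=Ch^{3\beta}$. The function $H_j$ satisfies them with $\Lambda=Ch^{2\beta}$.

For $j\ne l$ put $F_{jl}=\int|\sqrt{p^j}-\sqrt p|\,|\sqrt{p^l}-\sqrt p|\,dy$, which is at most $Ch^{2\beta}\alpha$. In each of the four terms of $W_jW_l\Gamma_\Delta$, either one weight factor is at most $Ch^{\varepsilon d}$, or $|x-y|\ge h^{1-\varepsilon}/3$ and so $\Gamma_\Delta\le Ch^{\varepsilon d-d}$. Since $\int w_j^d\le C\ell h^d$,
$$\int F_{jl}\le C\alpha h^{2\beta+d}\ell^2h^{\varepsilon d}.$$

By (5) there is an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le CN^2e^{-\ell^2}$, on which
$$\sum_{i<n}H_{j,s}(Y_i)=4s(1-s)a_j+o(1),\qquad\sum_{i<n}F_{jl}(Y_i)=o(1)$$
for all $j\ne l$ and $s\in\{\frac12,\frac12\pm\frac\delta8\}$. Note that $H_{j,1/2}=H_j/2$.

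*Moments of the likelihood ratios.* Let $Z_{j,m}=\prod_{i=1}^m(p^j/p)(Y_{i-1},Y_i)$ and $Z_j=Z_{j,n}$. The process $Z_{j,m}^s\exp\{\sum_{i<m}H_{j,s}(Y_i)\}$ is a supermartingale. The inequality $\int\sqrt{p^jp^l}\,dy\le1-H_j/2-H_l/2+F_{jl}$ gives a similar supermartingale for pairs. Hence
$$\mathbb E[Z_j^s;\mathcal G]\le e^{-4s(1-s)a_j+o(1)},\qquad\mathbb E\big[\sqrt{Z_jZ_l};\mathcal G\big]\le e^{-a_j-a_l+o(1)}.\tag{21}$$

For $s=1/2$ the first bound is attained. To see this, consider the mean-one martingale $\sqrt{Z_{j,m}}/\prod_{i<m}(1-H_j(Y_i)/2)$. Stop it at the first $m$ with $\sum_{i\le m}H_j(Y_i)>2a_j+1$, or at $n$. By (19), the stopped value has second moment at most $CN^2$. Its expectation on $\mathcal G^c$ is therefore $o(1)$. On $\mathcal G$ it equals $\sqrt{Z_j}\,e^{a_j+o(1)}$. Thus $e^{a_j}\mathbb E[\sqrt{Z_j};\mathcal G]\to1$.

*A second moment argument.* Put
$$V_j=e^{a_j}\sqrt{Z_j}\;\mathbb 1_{\mathcal G}\,\mathbb 1_{\{N^{-\delta}\le Z_j\le N^\delta\}}.$$
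By (21) with $s=\frac12\pm\frac\delta8$, the last indicator removes at most
$$2\exp\{\delta^2a_j/16-(\delta^2/8)\log N+o(1)\}=o(1)$$
from the mean. So $\mathbb EV_j\to1$. Also $\mathbb EV_jV_l\le1+o(1)$ for $j\ne l$, and $V_j\le N^{1-\delta/2}$ by (19). Chebyshev's inequality gives $N^{-1}\sum_jV_j\to1$ in probability.

Since $Z_j\ge N^{-1+\delta/2}V_j$, we obtain $\sum_jZ_j\ge\frac12N^{\delta/2}$ with probability tending to one. Let $\tau^j$ be $\tau$ with its $j$th sign reversed. Then
$$\mathbb P_{g_\tau}(\hat\tau=\tau)\le o(1)+2N^{-\delta/2}\sum_j\mathbb P_{g_{\tau^j}}(\hat\tau=\tau).$$
The last sum has average at most one over $\tau$. Indeed, after reindexing, it is the probability that $\hat\tau$ differs from the true vector in exactly one sign. ∎

*Proof of the lower bound in Theorem 1.* Fix $g\in\mathcal V$. By Lemma 4 there is $g_*\in\mathcal V$ as above with $x_*\in D$ and $g_*(x_*)$ arbitrarily close to $\max_Sg$. There is also one with $x_*\in\partial D$ and $g_*(x_*)$ arbitrarily close to $\max_{\partial D}g$.

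In either case all $g_\tau$ lie in $\mathcal V$ for large $T$. For distinct sign vectors,
$$\|g_\tau-g_{\tau'}\|_\infty\ge2h^\beta\big(\sup_E|f|-o(1)\big).$$
An estimator whose error is below half this distance identifies $\tau$. By Lemma 5, the lower limit of the normalized minimax risk is at least $\sup_E|f|$.

Take the supremum over $f$. The strict inequalities imposed on $f$ do not change (8), by scaling. Continuity of $\omega$ then gives the lower bound $A_\theta(g)$.

The constant is positive, since a small multiple of any test function is admissible in (8). It is finite, since $\tilde g_n$ has risk $O(h^\beta)$ by Lemma 1. ∎

*Proof of the lower bound in Theorem 2.* Fix $g\in\mathcal V$. By **HL**, a nearby strict density has a point $x_*$ on its $\lambda$-contour where the gradient has length close to $m_\lambda(g)$. Apply Lemma 4 at this point, and let $\mathcal M$ be a small piece of $\{g_*=\lambda\}$. After a translation and a change of sign, we may assume that $f(0)=\|f\|_\infty$.

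For $|y-x_j|=O(h^\beta)$,
$$g_\tau(y)=\lambda+\nabla g_*(x_j)\cdot(y-x_j)+\tau_jh^\beta f(0)+o(h^\beta).$$
Suppose that $\tau_j=1$ and $\tau'_j=-1$. Then some point of $\{g_\tau=\lambda\}$ is at distance at least $(2-o(1))h^\beta f(0)/|\nabla g_*(x_j)|$ from $G_{g_{\tau'}}(\lambda)$. This separates both the level sets and the contours in $d_H$.

Apply Lemma 5, shrink $\mathcal M$, and take the supremum over $f$. The resulting lower bound is $\omega_\theta^{\mathbb R^d}((d-1)\lambda)/m_\lambda(g)$, and $g\in\mathcal V$ was arbitrary. ∎

## References

Amorino, C. and Gloter, A. (2021). Minimax rate of estimation for invariant densities associated to continuous stochastic differential equations over anisotropic Hölder classes. arXiv:2110.02774.

Amorino, C. and Gloter, A. (2022a). Estimation of the invariant density for discretely observed diffusion processes: impact of the sampling and of the asynchronicity. arXiv:2203.01055.

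Amorino, C. and Gloter, A. (2022b). Malliavin calculus for the optimal estimation of the invariant density of discretely observed diffusions in intermediate regime. arXiv:2208.03253.

Bertin, K. (2004). Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. *Bernoulli* 10, 873–888.

Butucea, C. and Neumann, M. H. (2005). Exact asymptotics for estimating the marginal density of discretely observed diffusion processes. *Bernoulli* 11, 411–444.

Cholaquidis, A., Fraiman, R., Mordecki, E. and Papalardo, C. (2016). Level sets and drift estimation for reflected Brownian motion with drift. arXiv:1611.09588.

Christensen, S., Holk Thomsen, A. and Trottner, L. (2023). Data-driven rules for multidimensional reflection problems. arXiv:2311.06639.

Dalalyan, A. and Reiß, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields* 137, 25–47.

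Davies, E. B. (1997). Non-Gaussian aspects of heat kernel behaviour. *J. London Math. Soc.* 55, 105–125.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99, 145–170.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9, 423–449.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3, 100–118.

Gobet, E. (2002). LAN property for ergodic diffusions with discrete observations. *Ann. Inst. H. Poincaré Probab. Statist.* 38, 711–737.

Gyrya, P. and Saloff-Coste, L. (2011). Neumann and Dirichlet heat kernels in inner uniform domains. *Astérisque* 336.

Horne, J. S., Garton, E. O., Krone, S. M. and Lewis, J. S. (2007). Analyzing animal movements using Brownian bridges. *Ecology* 88, 2354–2363.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38, 737–743.

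Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli* 5, 1099–1118.

Lieberman, G. M. (1987). Hölder continuity of the gradient of solutions of uniformly parabolic equations with conormal boundary conditions. *Ann. Mat. Pura Appl.* 148, 77–99.

Lieberman, G. M. (1996). *Second Order Parabolic Differential Equations*. World Scientific.

Micchelli, C. A. and Rivlin, T. J. (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, 1–54. Plenum.

Singh, A., Scott, C. and Nowak, R. (2009). Adaptive Hausdorff estimation of density level sets. *Ann. Statist.* 37, 2760–2782.

Strauch, C. (2018). Adaptive invariant density estimation for ergodic diffusions over anisotropic classes. *Ann. Statist.* 46, 3451–3480.

Sturm, K.-T. (1996). Analysis on local Dirichlet spaces III. The parabolic Harnack inequality. *J. Math. Pures Appl.* 75, 273–297.

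Tsybakov, A. B. (1997). On nonparametric estimation of density level sets. *Ann. Statist.* 25, 948–969.
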